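# The Cost of Adaptivity in Gaussian Linear Classification: Holdout Mechanisms and Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a holdout set must be to report, within $\alpha$, the test errors of $k$ adaptively chosen linear classifiers on Gaussian data in $\mathbb R^d$. Up to logarithmic factors, the answer is $\alpha^{-2}+\min\{\sqrt k/\alpha,\,d\}$. The lower bound holds for every mechanism, including computationally unbounded ones that inspect the classifiers. Earlier bounds of this generality used data and queries built from secret keys. Ours uses a factor model and an interactive score attack. We also show that the cost comes from ill-conditioning: when the unknown covariance has bounded condition number, a holdout set of size polylogarithmic in $k$ and $d$ suffices at any fixed accuracy.

## 1 Introduction

A holdout set is rarely used only once. Classifiers are proposed, scored and revised, and each revision depends on earlier scores. The theory of adaptive data analysis [8, 9] asks how many examples are needed to keep $k$ such scores accurate to within $\alpha$. Differential privacy shows that $\tilde O(\sqrt k/\alpha^2)$ examples suffice for arbitrary bounded queries [2]. In the worst case, $\Omega(\sqrt k/\alpha)$ are necessary [14, 20]. Queries fixed in advance need only $O(\alpha^{-2}\log k)$.

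The worst case is of a very special kind. In the lower bounds of [14, 20], refined in [18], each data point carries a secret key, and the queries are encrypted so that reading them tells the mechanism nothing. Such instances bear little resemblance to model selection. This has prompted criticism of the worst-case model [11], and a search for assumptions on the analyst or the data that make reuse cheap [16, 19, 25]. Simple attacks defeat the mechanism that reports raw holdout errors [3, 9], but they do not constrain better mechanisms. To our knowledge, it has remained open whether the $\sqrt k$ barrier occurs in a standard statistical model with its standard queries.

We show that it occurs for linear classifiers in Fisher's Gaussian model, and we determine the optimal holdout size for that model.

### 1.1 Our Contribution and Related Literature

Our main result is that, up to factors polylogarithmic in $k/\alpha$, the optimal holdout size is

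$$\frac1{\alpha^2}+\min\Big\{\frac{\sqrt k}{\alpha},\ d\Big\}.\tag{1.1}$$

At constant accuracy, therefore, no mechanism improves by more than logarithmic factors on the better of differential privacy and uniform convergence.

**Holdout mechanisms.** Theorem 1 attains (1.1). In particular, it replaces the uniform convergence bound $d/\alpha^2$ by $\tilde O(d+\alpha^{-2})$. The mechanism combines mistake-driven updates [13], description length and privacy arguments [9, 2], and a telescoping sum of differences as in [24]. The dependence on $\alpha$ for general bounded queries is the subject of recent work by Gribelyuk et al. [12]. Our proof of the upper bound $\tilde O(\alpha^{-2}+\sqrt k/\alpha)$ uses nothing Gaussian. We include it to make (1.1) self-contained, and claim no priority for it.

Theorem 2 shows that $\tilde O(\kappa^4/\alpha^4)$ examples suffice when the covariance has condition number at most $\kappa$. This can be far too few to estimate the covariance. The proof accounts for the information released about a Gaussian sample separately in each direction.

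**Minimax lower bounds.** Theorems 3 and 4 prove the lower bound in (1.1), without logarithmic loss. When $d\gtrsim k$, a condition number of order $1+\alpha^2k$ is enough.

Wang, Lei and Fienberg [23] prove a lower bound in an abstract model of jointly Gaussian statistics. Their analyst adapts only once, so a mechanism that holds the sample can evade it by sample splitting.

The closest technical results are the attacks on linear sketches of Hardt and Woodruff [15], Ahmadian, Cohen and Stemmer [1], and Cohen and Stemmer [7]. The last breaks every Euclidean norm sketch with $n$ rows in $\tilde O(n+\alpha^2n^2)$ queries. As in [1], our queries consist of a signal plus Gaussian noise, and we accumulate the noise with signs given by the answers. In our setting, these attacks apply to a mechanism that sees a classifier's values on the sample but never sees the classifier. The restriction matters: sketches already fail for identity covariance, which is easy once the classifier is visible. To remove it, we show that the loadings of a factor model can serve as the one-time pads of [14, 20]. We convert accuracy into correlation by a Stein identity, with separate soundness and completeness estimates. This is the score attack technique of Cai, Wang and Zhang [6], which extends fingerprinting arguments [5].

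### 1.2 Structure of the Paper

Section 2 defines the problem. Section 3 presents the mechanisms and Section 4 the lower bounds. Section 5 discusses the remaining gaps. Theorems 2 and 3 are proved in Section 6, and the other results in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. For a measure $P$, we put $P(q)=\int q\,dP$. The letters $c,C$ and the relation $\lesssim$ refer to universal constants. The symbol $\tilde O$ hides factors polylogarithmic in $k$, $d$, $1/\alpha$ and its own argument. Throughout, $d\ge2$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is a small universal constant.

## 2 Problem Formulation

### 2.1 Gaussian Linear Classification

The label $Y$ is uniform on $\{\pm1\}$, and $X\mid Y\sim N(Y\mu,\Sigma)$, with $\mu\in\mathbb R^d$ and $\Sigma\succ0$ unknown. The vector $Z=YX\sim N(\mu,\Sigma)$ is independent of $Y$, so a labelled example is equivalent to a draw of $Z$. The test error of the classifier with weight vector $w\ne0$ is

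$$R(w)=\mathbb P(\langle w,Z\rangle\le0)=\Phi\Big(-\frac{\langle w,\mu\rangle}{\sqrt{w^\top\Sigma w}}\Big).\tag{2.1}$$

We will use the fact that $(a,V)\mapsto\Phi(-a/\sqrt V)$ is Lipschitz, with a universal constant, on $\mathbb R\times[1/4,\infty)$.

For $\kappa\ge1$, let $\mathcal G(\kappa)$ be the class of models with $I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|^2\le\kappa$. Let $\mathcal G(\infty)$ be the unrestricted class.

### 2.2 The Cost of Adaptivity

A *mechanism* receives $n$ independent examples. In round $t$, an *analyst* submits $w_t$ and the mechanism returns a number $a_t$. Both may be randomized and may use the whole history. As is standard, the analyst may depend on the distribution, but has access to the sample only through the answers.

**Definition 1.** The quantity $n^*(k,d,\alpha,\kappa)$ is the least $n$ for which some mechanism satisfies

$$\mathbb P\Big(\max_{t\le k}|a_t-R(w_t)|\le\alpha\Big)\ge\frac23$$

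for every model in $\mathcal G(\kappa)$ and every analyst.

The mechanism need not be private, efficient, or faithful to the empirical error.

### 2.3 Differential Privacy

Privacy is used only in proving Theorem 1. An interactive algorithm is $(\varepsilon,\delta)$-differentially private if, whenever one data point is replaced, a transcript event of probability $p$ has new probability at most $e^\varepsilon p+\delta$.

**Fact 1** ([10, Chapters 3 and 4], [13]). *Consider $K$ adaptive queries to $m$ data points, and let $\varepsilon\le1$. Each task below has an $(\varepsilon,\delta)$-private algorithm that succeeds with probability $1-\delta$. The sample sizes omit factors polylogarithmic in $K$, $m$ and $1/\delta$.*

1. *Reporting the empirical means of $[0,1]$-valued functions within $\gamma$ takes $m=\sqrt K/(\varepsilon\gamma)$. On a finite universe $\mathcal U$, it also suffices that $m=\sqrt{\log|\mathcal U|}/(\varepsilon\gamma^2)$.*
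2. *(Sparse vector.) For statistics of sensitivity $1/m$, firing on all values at least $4\gamma$ and on none at most $2\gamma$, until $M$ firings have occurred, takes $m=\sqrt M/(\varepsilon\gamma)$.*

*Privacy parameters add under composition, even when the algorithms are interleaved [17].*

**Fact 2** (cf. [2]). *Let $\hat P$ be the empirical measure of an i.i.d. sample from $P$. If an $(\varepsilon,\delta)$-private algorithm outputs a function $h$ with $|h|\le B$, then*

$$\big|\mathbb E[\hat P(h)-P(h)]\big|\le(e^\varepsilon-1)\,\mathbb EP(|h|)+2\delta B .$$

*If also $h\ge0$, then $\mathbb E\hat P(h)\ge e^{-\varepsilon}\mathbb EP(h)-\delta B$.*

To see this, replace a sample point by an independent copy and integrate the privacy inequality over the level sets of $h_+$ and $h_-$.

## 3 Holdout Mechanisms

### 3.1 Arbitrary Covariance

Let $P_1,\dots,P_L$ be linear functionals on a space of queries, computed from disjoint blocks of data. Put $P_0=0$ and $D_j=P_j-P_{j-1}$, so that $P_L=\sum_jD_j$. We predict each $D_j$ by online learning. The number of mistakes will fall geometrically with $j$, so the last block has no effect on the transcript.

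The learners use a regularizer $\Gamma$ with $\Gamma(0)=0$, whose directional derivative satisfies, for every query $q$,

$$\Gamma(h+tq)\le\Gamma(h)+t\,\Gamma'(h;q)+t^2/2.\tag{3.1}$$

**Algorithm 1 (Cascade).** Set $\gamma=\alpha/(5L)$ and $h_1=\dots=h_L=0$. On a query $q$, do the following for each level $j$.

1. Obtain a value $b_j$ within $\gamma$ of $\Gamma'(h_j;q)$.
2. For $\tau=\pm1$, test the value $\tau(D_j(q)-b_j)$. A correct test fires if the value is at least $4\gamma$, and does not fire if it is at most $2\gamma$.
3. At the first firing, set $h_j\leftarrow h_j+\tau\gamma q$ and return to step 1.

When all levels have finished, output $\sum_jb_j$.

**Lemma 1.** *Suppose all values and tests are correct. Then every output is within $4L\gamma$ of $P_L(q)$, and the number $M_j$ of firings at level $j$ always satisfies*

$$M_j\gamma^2/2\le D_j(h_j)-\Gamma(h_j).\tag{3.2}$$

Two choices of $\Gamma$ give the following bounds.

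**Theorem 1.** *We have*

- *(a) $n^*(k,d,\alpha,\infty)=\tilde O(\alpha^{-2}+\sqrt k/\alpha)$, with no dependence on $d$;*
- *(b) $n^*(k,d,\alpha,\infty)=\tilde O(\alpha^{-2}+d)$;*
- *(c) $n^*(k,d,\alpha,\kappa)=\tilde O\big(\alpha^{-2}\sqrt{d\log(2\kappa)}\big)$.*

Appendix A contains the proofs.

### 3.2 Well-conditioned Covariance

By (2.1), the main task is to estimate $x^\top\Sigma x$ for unit vectors $x$. An online learner for $\Sigma$ can be forced to make order $d$ mistakes, which is too many for an argument that only counts them. The next algorithm spreads its mistakes evenly over directions. A weight matrix $W$ records how heavily each direction has been used, and components with different weights are tested separately.

Write $\|E\|_W^2=\operatorname{tr}(E^\top WE)$, and set

$$L=\lceil\log_2(2d)\rceil,\quad\gamma=\frac{\alpha}{3L^2},\quad\beta=\frac{\gamma^2}{144\kappa^2},\quad K=2L^2\Big(k+\Big\lceil\frac{2d\kappa^2}{\gamma^2}\Big\rceil\Big).$$

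**Algorithm 2 (Directional learner).** Start with the $d\times d$ matrices $H=0$ and $W=I$. Abort if $\operatorname{tr}W\ge2d$ or if more than $K$ tests are needed in total. On a unit vector $x$:

1. Write $x=\sum_{j=0}^{L-1}x_j$, where $x_j$ is the component on the eigenvalues of $W$ in $[2^j,2^{j+1})$.
2. For all $j\ge i$ and $\tau=\pm1$, test the value $\tau x_j^\top(\Sigma-H)x_i$. A correct test fires if the value is at least $3\gamma$, and does not fire if it is at most $\gamma$. The *load* of the test is $N=x_jx_j^\top+x_ix_i^\top$.
3. At the first firing, replace $H$ by the $\|\cdot\|_W$-projection of $H+\tau\gamma2^jW^{-1}x_jx_i^\top$ onto $\{H':\|H'\|\le\kappa\}$. Then, with $U=I+2^{-j}W$, replace $W$ by $W+\beta2^jUNU$. Return to step 1.
4. If no test fires, output $\sum_jx_j^\top Hx_j+2\sum_{j>i}x_j^\top Hx_i$.

The matrix $H$ need not be symmetric.

**Lemma 2.** *If all tests are correct, Algorithm 2 never aborts, and every output is within $\alpha$ of $x^\top\Sigma x$. Whether or not the tests are correct, the loads of the tests that fire satisfy $\sum N\preceq(2L/\beta)I$.*

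We will implement the tests with a sample size governed by the operator norm of this sum.

**Theorem 2.** $n^*(k,d,\alpha,\kappa)=\tilde O(\kappa^4/\alpha^4)$.

Both proofs are in Section 6.1.

## 4 Minimax Lower Bounds

The hard model has twice as many latent factors as there are holdout examples. Some directions of the factor space are therefore invisible to the mechanism. The analyst uses the answers to steer toward such a direction, and uses the unknown factor loadings to conceal the strength of each query.

### 4.1 A Factor Model

Let $r=2n$, $\Delta=C_1\alpha$ and $s=8\Delta$, where $C_1$ is a large constant. Fix positive integers $p$ and $J$. Identify $(l,j)\in[J]\times[p]$ with the round number $t=(l-1)p+j$. Draw independent *pads* $\zeta_{(l,j)}\sim N(0,I_r)$, and let $\Theta\in\mathbb R^{r\times p}$ have columns

$$\theta_j=s\sum_{l=1}^Jr^{J-l}\zeta_{(l,j)}.$$

The entries of $\Theta$ are i.i.d. $N(0,\nu^2)$, with $s^2\le\nu^2\le2s^2r^{2J-2}$. Put $\lambda=2\nu(\sqrt r+\sqrt p)$. Given $\Theta$, the data are

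$$Z=2\,\big(1+\xi_0,\ \lambda F,\ \Theta^\top F+\xi\big)\in\mathbb R^{1+r+p},\tag{4.1}$$

where $\xi_0\in\mathbb R$, $F\in\mathbb R^r$ and $\xi\in\mathbb R^p$ are independent standard Gaussians. An analyst who knows $\Theta$ can draw the pads from their conditional law, so we treat them as known to the analyst.

### 4.2 The Interactive Score Attack

Let $\varrho(V)=\Phi(-V^{-1/2})$, which is increasing in $V$. Let

$$\mathcal K=\{v\in\mathbb R^r:\langle v,e_1\rangle=1,\ \|v\|\le2\}.$$

**Algorithm 3 (Attack).** Fix $T\le pJ$, and set $v_1=e_1$ and $\eta=T^{-1/2}$. In round $t=(l,j)\le T$:

1. Draw $\omega_t\sim N(0,1)$ and $g_t\sim N(0,I_r/r)$. With $\bar v_t=v_t/\|v_t\|$, put
$$y_t=(1+\Delta\omega_t)\bar v_t+g_t,\qquad u_t=y_t+s\sum_{m\le l}r^{l-m}\zeta_{(m,j)}.$$
2. Submit $w_t=(1,\ u_t/\lambda,\ -r^{l-J}e_j)$ and receive $a_t$.
3. Let $V_t^0=3+r^{2(l-J)}$. Set $f_t=1$ if $a_t>\varrho(V_t^0)$, and $f_t=-1$ otherwise.
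4. Let $v_{t+1}$ be the Euclidean projection of $v_t-\eta f_tg_t$ onto $\mathcal K$.

The pads in $u_t$ cancel in $\langle w_t,Z\rangle$. Indeed, (4.1) gives

$$R(w_t)=\varrho(V_t),\qquad V_t=1+r^{2(l-J)}+\|y_t-b_t\|^2,\qquad b_t=s\sum_{m>l}r^{l-m}\zeta_{(m,j)}.\tag{4.2}$$

The remainder $b_t$ is small, and $V_t\approx V_t^0+2\Delta\omega_t$. An accurate answer therefore usually gives $f_t=\operatorname{sign}\omega_t$. We call round $t$ a *mismatch* if $f_t\ne\operatorname{sign}\omega_t$.

Let $\Pi$ be the orthogonal projection onto the span of the factors $F_1,\dots,F_n$ of the holdout examples. Let $\mathcal F_t$ be generated by

- the mechanism's coins, the labels, and the variables $(\xi_0,F,\xi)$ of all holdout examples;
- the projections $\Pi\zeta$ of all pads;
- the triples $(\omega_{t'},g_{t'},\zeta_{t'})$ for $t'\le t$.

Let $q_t$ be the probability of a mismatch in round $t$, given $\mathcal F_{t-1}$.

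**Lemma 3.** *Every mechanism satisfies the following.*

1. *Soundness: if $v^*\in\mathcal K$ is $\mathcal F_0$-measurable and $\Pi v^*=0$, then*
$$\mathbb E[f_t\langle g_t,v^*\rangle\mid\mathcal F_{t-1}]\le\frac1{4r\Delta}.$$
2. *Completeness:*
$$\mathbb E[f_t\langle g_t,v_t\rangle\mid\mathcal F_{t-1}]\ge\frac{1/2-8q_t}{r\Delta}.$$

Thus, while mismatches are rare, $f_tg_t$ separates $v_t$ from $v^*$ in expectation. Step 4 is online gradient descent, whose regret bound limits how long this can continue.

**Theorem 3.** *There are universal constants $C_0,C_1$ with the following property. Let $n\ge C_0/\alpha^2$, $T=\lceil C_0\alpha^2n^2\rceil$ and $pJ\ge T$. Run Algorithm 3 against any mechanism with $n$ examples. With probability at least $0.9$, the model (4.1) lies in $\mathcal G(\kappa_0)$, where*

$$\kappa_0=256\,s^2(r+p)\,r^{2J-2},$$

*and at least $T/8000$ of the answers have error greater than $\alpha$.*

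Lemma 3 and Theorem 3 are proved in Section 6.2. The same proof gives two variants.

First, it uses the loss only through (4.2), with $\varrho$ increasing and $\varrho'\ge1/100$ on $[2,5]$. It therefore applies to the mean squared error of linear predictors under Gaussian design. Take $\xi_0$ as the response, $(\lambda F,\Theta^\top F+\xi)$ as the features, and $\varrho(V)=V$.

Second, deleting $\xi$ from (4.1) makes the covariance singular, and the proof goes through with $V_t^0=3$. Then $2n$ unlabelled examples determine $\Theta$ almost surely. In this variant the analyst needs only a training set twice the size of the holdout set.

### 4.3 From the Attack to the Minimax Rate

Choosing $p$ and $J$ to fit the available dimension gives our lower bound.

**Theorem 4.** *For all $k\ge1$ and $\kappa\in[1,\infty]$,*

$$n^*(k,d,\alpha,\kappa)\gtrsim\frac1{\alpha^2}+\min\Big\{\frac{\sqrt k}{\alpha},\ d,\ \frac{\sqrt\kappa}{\alpha^2},\ \frac{\sqrt{d(1+\log_d\kappa)}}{\alpha}\Big\}.$$

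Comparing it with Theorem 1 gives the following.

**Corollary 1.** *The quantity $n^*(k,d,\alpha,\infty)$ equals (1.1) up to factors polylogarithmic in $k/\alpha$. For fixed $\alpha$ and $\kappa\ge d$, the quantity $n^*(k,d,\alpha,\kappa)$ equals $\min\{\sqrt k,\sqrt{d\log\kappa},d\}$ up to factors polylogarithmic in $kd$.*

Both statements are derived in Appendix B.

## 5 Discussion

Gaussian data and linear classifiers do not by themselves make a holdout set cheap to reuse. In high dimension, their cost has the same order as the cost for arbitrary data and arbitrary bounded queries. Conditioning does help. At fixed accuracy, Theorems 1, 2 and 4 show that the optimal size is polynomially related to $\min\{k,d,\kappa\}$, up to logarithms. When $k\gg d$, our hard models are very ill-conditioned, and Theorem 1(c) shows that this is necessary.

The unrestricted rate is settled up to logarithms, but two gaps remain for finite $\kappa$. For small $\kappa$, we only locate the exponent of $\kappa$ between $1/2$ and $4$. In the $\sqrt{d\log\kappa}$ term, our bounds differ by a factor $1/\alpha$. We have not optimized constants.

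## 6 Proofs

We use the standard bound $\mathbb P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ for an $a\times b$ standard Gaussian matrix $G$, and the Gaussian isoperimetric inequality; see [22].

### 6.1 Proof of Theorem 2

Normalize each query to a unit vector $x$. By Section 2.1, it suffices to estimate $\langle x,\mu\rangle$ and $x^\top\Sigma x$ within $\alpha$, and then rescale $\alpha$ by a constant. Lemma 6 in Appendix A handles the means with $\tilde O(\kappa/\alpha^2)$ examples. We treat those examples as part of the analyst's coins, and condition on all of these coins.

From $2m$ further examples, scaled differences give independent vectors $Z_i=\Sigma^{1/2}g_i$, $i\le m$, with $g_i\sim N(0,I)$. By Lemma 2, it remains to implement the tests correctly.

**Step 1. The tests.** To test $\tau x^\top(\Sigma-H)x'$, where $\|x\|,\|x'\|\le1$, put

$$b=x^\top Hx'+2\tau\gamma,\qquad z_\pm=\frac{x\pm x'}{2\sqrt\kappa},\qquad\phi(Z)=\tau\big(e^{-b/(2\kappa)}\cos\langle Z,z_-\rangle-\cos\langle Z,z_+\rangle\big).$$

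Then $|b|\le2\kappa$, $|\phi|\le4$ and $\|\Sigma^{1/2}z_\pm\|\le1$. The mean of $\phi$ under $N(0,\Sigma)$ is

$$\bar\phi=\tau\,e^{-z_+^\top\Sigma z_+/2}\big(e^{(x^\top\Sigma x'-b)/(2\kappa)}-1\big).$$

With $\rho=\gamma/(8\kappa)$, we have $\bar\phi\ge\rho$ when the test must fire, and $\bar\phi\le-\rho$ when it must not.

Let $\hat\phi$ be the sample average of $\phi$. The test fires with probability

$$p=\big(1+e^{-\hat\phi/\sigma}\big)^{-1},\qquad\sigma=\frac{\rho}{2\log(100K)}.$$

If $|\hat\phi-\bar\phi|\le\rho/2$, it errs with probability at most $1/(100K)$. Number the tests $t=1,\dots,K$, padding with $\phi_t=0$ and $N_t=0$ if necessary. It suffices to prove that, for every $t$,

$$\mathbb P(|\hat\phi_t-\bar\phi_t|>\rho/2)\le1/(100K).\tag{6.1}$$

**Step 2. The expected load.** Let $I_t$ indicate that test $t$ fires. Since $0\preceq N_t\preceq2I$, conditionally on the sample and the past,

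$$\log\mathbb Ee^{-I_tN_t/2}\preceq-p_tN_t/4 .$$

For a fixed symmetric matrix $A$ and a random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$ [21, Corollary 3.3]. Hence $\operatorname{tr}\exp\sum_{u\le t}(p_u/4-I_u/2)N_u$ is a supermartingale that starts at $d$. Put $\delta=\rho/(10^4K)$. By Markov's inequality and Lemma 2, the event

$$\mathcal E=\Big\{\sum_{t\le K}p_tN_t\preceq\Lambda I\Big\},\qquad\Lambda=\frac{4L}\beta+4\log\frac d\delta,$$

has probability at least $1-\delta$.

**Step 3. The conditional law of one example.** Fix $t$ and let $\mathcal T=(I_1,\dots,I_{t-1})$. These outcomes determine $\phi_1,\dots,\phi_t$. Given $\mathcal T$ and the other examples, $g_i$ has density proportional to $\exp(-\|g\|^2/2+\ell(g))$, where

$$\ell=\sum_{u<t}\big[I_u\log p_u+(1-I_u)\log(1-p_u)\big]$$

is viewed as a function of $g_i=g$. This function is smooth and even. With derivatives taken in $g$,

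$$\nabla^2\ell=\sum_{u<t}\Big[(I_u-p_u)\frac{\nabla^2\phi_u}{m\sigma}-p_u(1-p_u)\frac{\nabla\phi_u\nabla\phi_u^\top}{m^2\sigma^2}\Big].$$

Since $z_+z_+^\top+z_-z_-^\top=N_u/(2\kappa)$, both $\pm\nabla^2\phi_u$ and $\nabla\phi_u\nabla\phi_u^\top$ are at most $C\Sigma^{1/2}N_u\Sigma^{1/2}/\kappa$ in the semidefinite order. If $m\sigma\ge8$, changing $g_i$ changes each $p_u$ by a factor of at most $e$. Consequently, whenever $\mathcal E$ holds for the actual sample,

$$\sup_g\|\nabla^2\ell(g)\|\le\epsilon:=C\Lambda/(m\sigma).$$

**Lemma 4.** *Let $g$ have density proportional to $\exp(-\|g\|^2/2+\ell(g))$, where $\ell$ is smooth and even and $\|\nabla^2\ell\|\le\epsilon\le1/2$. Then $|\mathbb E\cos\langle g,y\rangle-e^{-\|y\|^2/2}|\le2\epsilon$ whenever $\|y\|\le1$.*

*Proof.* Put $\chi(a)=\mathbb E\cos(a\langle g,y\rangle)$. Integration by parts gives

$$\chi'(a)+a\|y\|^2\chi(a)=-\mathbb E\big[\langle\nabla\ell(g),y\rangle\sin(a\langle g,y\rangle)\big].$$

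The function $\langle\nabla\ell,y\rangle$ is odd, so it has mean zero. It is also $\epsilon$-Lipschitz. The negative log-density has Hessian at least $I/2$, so the Brascamp–Lieb inequality [4] gives $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$ for smooth $f$. The right side is therefore at most $\sqrt2\epsilon$ in absolute value. Multiply by $e^{(a^2-1)\|y\|^2/2}$ and integrate over $a\in[0,1]$. ∎

**Step 4. Concentration.** Let $X_i=\phi_t(Z_i)-\bar\phi_t$. Lemma 4 gives $|\mathbb E[X_i\mid\mathcal T,Z_{-i}]|\le8\epsilon+8\cdot\mathbf 1_{\mathcal E^c}$. Therefore

$$\big|\mathbb E[X_i\mid\mathcal T,Z_{<i}]\big|\le8\epsilon+8\,\mathbb P(\mathcal E^c\mid\mathcal T,Z_{<i}).$$

Take $m=\lceil C'\Lambda/(\sigma\rho)\rceil$ with $C'$ large, so that $8\epsilon\le\rho/6$ and $m\sigma\ge8$. By Markov's inequality, the average over $i$ of the last term exceeds $\rho/6$ with probability at most $48\delta/\rho\le1/(200K)$. By Azuma's inequality, the average of $X_i-\mathbb E[X_i\mid\mathcal T,Z_{<i}]$ exceeds $\rho/6$ in absolute value with probability at most $2e^{-cm\rho^2}\le1/(200K)$. This proves (6.1), and $m=\tilde O(\kappa^4/\alpha^4)$. ∎

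#### 6.1.1 Proof of Lemma 2

Let $E=\Sigma-H$. We always have $\|E\|\le2\kappa$, and initially $\|E\|_W^2\le d\kappa^2$. At a correct firing, the unprojected update of $H$ changes $\|E\|_W^2$ by

$$-2\tau\gamma2^jx_j^\top Ex_i+\gamma^24^j(x_j^\top W^{-1}x_j)\|x_i\|^2\le-\gamma^22^j .$$

The projection cannot increase this norm, because $\|\Sigma\|\le\kappa$.

Since $i\le j$, we have $\|Ux_j\|,\|Ux_i\|\le3$. The increment of $W$ is thus positive semidefinite with trace at most $18\beta2^j$. It increases $\|E\|_W^2$ by at most $72\kappa^2\beta2^j=\gamma^22^j/2$. It follows that

$$\sum_{\text{firings}}2^j\le\frac{2d\kappa^2}{\gamma^2},\qquad\operatorname{tr}W\le d+18\beta\cdot\frac{2d\kappa^2}{\gamma^2}=\frac{5d}4 .$$

Each pass through step 2 makes at most $2L^2$ tests and ends in a firing or an output. Hence the algorithm never aborts. By symmetry of $\Sigma$, each output has error at most $3L^2\gamma=\alpha$.

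For the load bound, fix $j$ and follow the matrix $U=I+2^{-j}W$. At a firing whose larger index is $j$, write $N=BB^\top$ with $B=[x_j\ x_i]$. The new value of $U$ is $U'=U+\beta(UB)(UB)^\top$. Since $\|B^\top UB\|\le6$, the Woodbury identity gives

$$U^{-1}-U'^{-1}=\beta B(I+\beta B^\top UB)^{-1}B^\top\succeq\beta N/2 .$$

Other firings also decrease $U^{-1}$, and always $0\preceq U^{-1}\preceq I$. The loads with larger index $j$ therefore sum to at most $(2/\beta)I$. Summing over the $L$ values of $j$ finishes the proof. ∎

### 6.2 Proof of Theorem 3

Put $\epsilon=10^{-6}$ and $C_1=200/\epsilon$. We take $\alpha_0$ small enough that $s\le1$, and $C_0$ large.

**Step 1. The condition number.** We have $\|\Theta\|\le\lambda$ except with probability $e^{-r/2}\le0.01$. Also $\lambda\ge1$. The covariance of (4.1) is $4\operatorname{diag}(1,BB^\top)$, where

$$B=\begin{pmatrix}\lambda I&0\\\Theta^\top&I\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}I/\lambda&0\\-\Theta^\top/\lambda&I\end{pmatrix}.$$

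If $\|\Theta\|\le\lambda$, then $\|B\|\le2\lambda$ and $\|B^{-1}\|\le2$. Thus $I\preceq\Sigma\preceq16\lambda^2I\preceq\kappa_0I$, and $\|\mu\|^2=4\le\kappa_0$.

**Step 2. There are many mismatches.** The range of $\Pi$ is a uniformly random $n$-dimensional subspace of $\mathbb R^{2n}$. Hence $\|(I-\Pi)e_1\|^2$ has the $\mathrm{Beta}(n/2,n/2)$ law. By Chebyshev's inequality, the event $\mathcal E=\{\|(I-\Pi)e_1\|^2\ge1/4\}$ fails with probability at most $4/(n+1)\le0.01$. On $\mathcal E$, the vector

$$v^*=\frac{(I-\Pi)e_1}{\|(I-\Pi)e_1\|^2}$$

belongs to $\mathcal K$, and satisfies $\Pi v^*=0$ and $\|v_1-v^*\|^2\le3$.

Let $M=\lceil T/4000\rceil\le T/2000$. Let $A_t$ indicate that $\mathcal E$ holds and that fewer than $M$ mismatches precede round $t$. These indicators are nonincreasing, and $A_t$ is $\mathcal F_{t-1}$-measurable. Since $\mathcal K$ is convex,

$$\|v_{t+1}-v^*\|^2\le\|v_t-v^*\|^2-2\eta f_t\langle g_t,v_t-v^*\rangle+\eta^2\|g_t\|^2$$

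on $\mathcal E$. Summing over the rounds with $A_t=1$ gives

$$\mathbb E\sum_tA_tf_t\langle g_t,v_t-v^*\rangle\le\frac3{2\eta}+\frac{\eta T}2=2\sqrt T .$$

By Lemma 3, the left side is at least $(r\Delta)^{-1}\,\mathbb E\sum_tA_t(1/4-8q_t)$. At most $M$ mismatches occur while $A_t=1$, so $\mathbb E\sum_tA_tq_t\le M$. Therefore

$$\mathbb P(A_T=1)\le\frac{32M}T+\frac{8r\Delta}{\sqrt T}\le0.016+\frac{16C_1}{\sqrt{C_0}}\le0.03 .$$

With probability at least $0.96$, there are thus at least $T/4000$ mismatches.

**Step 3. Many mismatches are wrong answers.** By (4.2), $V_t-V_t^0=2\Delta\omega_t+E_t$, where

$$E_t=\Delta^2\omega_t^2+2(1+\Delta\omega_t)\langle\bar v_t,g_t\rangle+(\|g_t\|^2-1)-2\langle y_t,b_t\rangle+\|b_t\|^2 .$$

We have $\mathbb E\|b_t\|^2\le2/r$ and $\mathbb E\|y_t\|^2\le3$. By Cauchy–Schwarz, $\mathbb E|E_t|\le\Delta^2+12/\sqrt r$.

Call round $t$ *typical* if $|\omega_t|\ge\epsilon$ and $|E_t|\le\epsilon\Delta$. For small $\alpha_0$ and large $C_0$, a round is atypical with probability at most

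$$\epsilon+\frac\Delta\epsilon+\frac{12}{\epsilon\Delta\sqrt r}\le2\epsilon .$$

By Markov's inequality, fewer than $T/8000$ rounds are atypical, except with probability $0.016$.

In a typical round, $V_t-V_t^0$ has the sign of $\omega_t$ and magnitude at least $\epsilon\Delta=200\alpha$. Now $V_t^0\in[3,4]$, the function $\varrho$ is increasing, and $\varrho'\ge1/100$ on $[2,5]$. So $R(w_t)-\varrho(V_t^0)$ has the sign of $\omega_t$ and magnitude at least $2\alpha$. A mismatch in a typical round therefore implies $|a_t-R(w_t)|>\alpha$. The failure probabilities in the three steps sum to less than $0.1$. ∎

#### 6.2.1 Proof of Lemma 3

We use Stein's identity in the following form. Let $U\sim N(0,a^2)$, $U'\sim N(0,b^2)$ and $S$ be independent, and let $f$ be a bounded function of $(U+U',S)$. Then

$$\mathbb E[fU]/a^2=\mathbb E[fU']/b^2.\tag{6.2}$$

Indeed, the difference of scores $U/a^2-U'/b^2$ is uncorrelated with $U+U'$, and hence is independent of $(U+U',S)$.

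Since $\Theta^\top F_i=(\Pi\Theta)^\top F_i$, the holdout sample is $\mathcal F_0$-measurable. Each query involves only pads from its own round and earlier rounds. So the history before round $t$, including $v_t$, is $\mathcal F_{t-1}$-measurable. Condition on $\mathcal F_{t-1}$. Then $f_t$ is a function of

$$\Delta\omega_t\bar v_t+g_t+s(I-\Pi)\zeta_t ,$$

and these three summands are independent centered Gaussians.

For soundness, let $e=v^*/\|v^*\|$, so that $\Pi e=0$. Apply (6.2) with $U=\langle g_t,e\rangle$ and $U'=s\langle\zeta_t,e\rangle$, and let $S$ collect the remaining independent components. This gives

$$\mathbb E[f_t\langle g_t,v^*\rangle]=\frac{\|v^*\|}{rs^2}\,\mathbb E[f_tU']\le\frac2{rs}=\frac1{4r\Delta}.$$

For completeness, apply (6.2) with $U=\langle g_t,\bar v_t\rangle$ and $U'=\Delta\omega_t$. This gives

$$\mathbb E[f_t\langle g_t,v_t\rangle]=\frac{\|v_t\|}{r\Delta}\,\mathbb E[f_t\omega_t].$$

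If $\chi$ indicates a mismatch, then $f_t\omega_t=|\omega_t|-2|\omega_t|\chi\ge|\omega_t|-\omega_t^2/4-4\chi$. Since $\mathbb E|\omega_t|>3/4$, we get $\mathbb E[f_t\omega_t]\ge1/2-4q_t$. The claim follows from $1\le\|v_t\|\le2$. ∎

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

When level $j$ finishes, $|b_j-D_j(q)|\le4\gamma$. Summing over $j$ gives the first claim. A firing implies $\tau(D_j(q)-\Gamma'(h_j;q))\ge\gamma$. By (3.1), the update increases $D_j(h_j)-\Gamma(h_j)$ by at least $\gamma^2/2$. This quantity starts at zero. ∎

### A.2 Proof of Theorem 1(a) and (c)

We allow an arbitrary distribution $P$ and arbitrary $[0,1]$-valued queries.

**Step 1. The mechanism.** Let $P_j$ be the empirical measure of block $j$, and let $Q$ be the empirical measure of one further block. Take $\Gamma(h)=Q(\Psi\circ h)$, where

$$\Psi(t)=\max_{0\le a\le9}(a|t|-a^2/2)$$

is the Huber function. Then (3.1) holds, and $\Gamma'(h;q)=Q(\Psi'(h)q)$ is the empirical mean of a function bounded by $9$.

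Let $L$ be the least positive integer for which $1100L4^{-L}/\gamma^2\le1$, where $\gamma=\alpha/(5L)$. Then $L=O(\log(1/\alpha))$. Put

$$\bar M_j=\lceil1100L4^{-j}/\gamma^2\rceil .$$

We have $\bar M_L=1$, and minimality of $L$ gives $\bar M_j\lesssim L4^{-j}/\gamma^2$ for all $j\le L$. The mechanism aborts after any update that brings some $M_j$ to $\bar M_j$. It therefore uses $K=\tilde O(k+\alpha^{-2})$ values and tests, and always $|h_j|\le B:=\gamma\bar M_1$.

Let $\varepsilon_j=2^{-j}$ and $\delta=\alpha^C$ with $C$ large. Run the tests of level $j$ by sparse vector, with parameters $(\varepsilon_j/2,\delta/2)$ and cutoff $\bar M_j$. Since $\sqrt{\bar M_j}/\varepsilon_j\lesssim\sqrt L/\gamma$, blocks of size $\tilde O(\alpha^{-2})$ suffice. Block $j$ is used only by levels $j$ and $j+1$, so the whole interaction is $(\varepsilon_j,\delta)$-private in that block.

Obtain the values $b_j$ from $Q$ with $(1,\delta)$-privacy. By Fact 1, this takes $\tilde O(\sqrt K/\gamma)=\tilde O(\sqrt k/\alpha+\alpha^{-2})$ examples. On a finite universe, $\tilde O(\alpha^{-2}\sqrt{\log|\mathcal U|})$ examples also suffice.

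**Step 2. Aborting is unlikely.** For the final function $h_j$, Fact 2 gives

$$\mathbb ED_j(h_j)\le6\varepsilon_j\,\mathbb EP(|h_j|)+4\delta B,\qquad\mathbb E\Gamma(h_j)\ge\tfrac13\,\mathbb EP(\Psi\circ h_j)-9\delta B .$$

For $j\ge2$, the first inequality holds because the population terms in $P_j-P_{j-1}$ cancel. For $j=1$, it holds because $e^{1/2}\le6\varepsilon_1$.

Taking $a=18\varepsilon_j$ in the definition of $\Psi$ gives $6\varepsilon_j|t|-\Psi(t)/3\le54\varepsilon_j^2$. Inequality (3.2) fails with probability at most $(L+1)\delta$, and then by at most $12B$. Hence

$$\mathbb EM_j\cdot\gamma^2/2\le54\varepsilon_j^2+O(L\delta B)\le55\cdot4^{-j}.$$

By Markov's inequality and a union bound, the mechanism aborts with probability at most $1/10$.

**Step 3. Accuracy.** Block $L$ is used only at level $L$, whose first firing ends the run. The queries asked are therefore a prefix of those in a run where level $L$ never fires. That run is independent of block $L$. By Hoeffding's inequality, all queries asked satisfy $|P_L(q)-P(q)|\le\gamma$ with probability $0.99$. Lemma 1 bounds the total error by $(4L+1)\gamma\le\alpha$. This proves (a).

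For (c), round each example to the nearest point of an $\alpha$-net $\mathcal U$ of the ball of radius $\sqrt{2d\kappa/\alpha}$. We may take $\log|\mathcal U|=O(d\log(d\kappa/\alpha))$. By Markov's inequality, $Z$ lies outside this ball with probability at most $\alpha$. For a unit vector $w$, the condition $\Sigma\succeq I$ gives $\mathbb P(|\langle w,Z\rangle|\le\alpha)\le\alpha$. Rounding thus changes every $R(w)$ by at most $2\alpha$. Apply the finite-universe mechanism and rescale $\alpha$. ∎

### A.3 Proof of Theorem 1(b)

**Lemma 5.** *Let $\vartheta$ lie in a Euclidean space, and let $B\ge1$. Suppose a block of data yields an estimate $\hat\vartheta$ and an event $\mathcal A$ such that $\|\hat\vartheta\|\le B$ on $\mathcal A$. Suppose also that, for every fixed unit vector $h$ and every $t\ge1$,*

$$\mathbb P\big(\mathcal A,\ |\langle\hat\vartheta-\vartheta,h\rangle|>\sigma\sqrt t\big)\le2e^{-t}.$$

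*There is $L=O(\log(B/\alpha))$ with the following property. If $\mathbb P(\mathcal A^c)\le1/(100L)$ and $\sigma^2\log(2000kL)\le\alpha^2/(500L^2)$, then $L$ independent blocks suffice to estimate $\langle\vartheta,q\rangle$ within $\alpha$ for $k$ adaptive unit vectors $q$, with probability $0.98$.*

*Proof.* Run Algorithm 1 with $P_j(q)=\langle\hat\vartheta_j,q\rangle$, $\Gamma(h)=\|h\|^2/2$, exact values, and exact tests at threshold $3\gamma$. By (3.2), $M_j\le\|D_j\|^2/\gamma^2$, so all loops terminate. Put $M_{L+1}=0$, $h_{L+1}=0$ and $\ell=\log(2000kL)$.

Condition on the analyst's coins and on all blocks except the $j$th. The run is then determined by the list of firings at levels $j$ and $j+1$. A firing is specified by its round, level and sign, so there are at most $(4k)^M$ lists of length $M$. Each list determines the $k$ queries and the final vectors $h_j$ and $h_{j+1}$. Take a union bound with $t=(M+1)\ell$. With probability $0.98$, all the events $\mathcal A_j$ hold, and for every $j$ each of these vectors $h$ satisfies

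$$|\langle\hat\vartheta_j-\vartheta,h\rangle|\le\sigma\|h\|\sqrt{\ell(M_j+M_{j+1}+1)}.\tag{A.1}$$

For $j\ge2$, apply (A.1) to $h_j$ with blocks $j-1$ and $j$. Substitute into (3.2) and maximize over $\|h_j\|$ to get

$$M_j\gamma^2/2\le\sigma^2\ell\,(M_{j-1}+2M_j+M_{j+1}+2).$$

Since $\sigma^2\ell\le\gamma^2/20$, this yields $8M_j\le M_{j-1}+M_{j+1}+2$.

We claim that $M_j\le M_{j-1}/2$, by downward induction from $j=L+1$. The induction hypothesis gives $7.5M_j\le M_{j-1}+2$. This implies the claim if $M_{j-1}\ge1$, and it forces $M_j=0$ otherwise.

Thus $M_L\le2^{1-L}B^2/\gamma^2<1$ for a suitable $L=O(\log(B/\alpha))$. By (A.1), $P_L$ has error at most $\gamma$ on every query. Lemma 1 finishes the proof. ∎

**Lemma 6.** *If $\|\mu\|^2\le\kappa$ and $\Sigma\preceq\kappa I$, then $\tilde O(\kappa/\alpha^2)$ examples suffice to estimate $\langle x,\mu\rangle$ within $\alpha$ for $k$ adaptive unit vectors $x$, with probability $0.98$.*

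*Proof.* The mean of $m$ examples satisfies the tail bound of Lemma 5 with $\sigma^2=2\kappa/m$. By Markov's inequality, its norm exceeds $B=2\sqrt{\kappa d}$ with probability at most $1/m$. Take $m=\tilde O(\kappa/\alpha^2)$. ∎

We now prove part (b). Standardize the data using the empirical mean and covariance of $Cd$ separate examples. With probability $0.99$, the standardized law $N(\mu',\Sigma')$ satisfies $\|\mu'\|\le1$ and $I/2\preceq\Sigma'\preceq2I$. Each test error becomes

$$\Phi\Big(-\frac{\langle x,\mu'\rangle+b}{\sqrt{x^\top\Sigma'x}}\Big)$$

for a known unit vector $x$ and a known number $b$. Lemma 6 handles $\langle x,\mu'\rangle$. It remains to apply Lemma 5, on separate data, to $\vartheta=\Sigma'$ and $q=xx^\top$.

Scaled differences of $2m$ examples give $\hat\vartheta=\Sigma'^{1/2}G^\top G\Sigma'^{1/2}/m$, where $G$ is an $m\times d$ standard Gaussian matrix. Take $m\ge d$ and $\mathcal A=\{\|G\|\le3\sqrt m\}$. Then $\mathbb P(\mathcal A^c)\le e^{-m/2}$, and $\|\hat\vartheta\|_F\le18\sqrt d$ on $\mathcal A$.

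Fix $h$ with $\|h\|_F=1$, and let $f(G)=\langle\hat\vartheta-\Sigma',h\rangle$. This function has mean zero and variance at most $8/m$. On $\mathcal A$, it is $12/\sqrt m$-Lipschitz in the Frobenius norm. By Chebyshev's inequality, the set $\mathcal A\cap\{|f|\le8/\sqrt m\}$ has probability at least $1/2$. By Gaussian isoperimetry, $G$ is within distance $\sqrt{2t}$ of this set except with probability $e^{-t}$. The tail bound of Lemma 5 therefore holds with $\sigma=26/\sqrt m$. Blocks of size $m=d+\tilde O(\alpha^{-2})$ suffice, and rescaling $\alpha$ completes the proof. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4

First take $\Sigma=I$ and $\mu\in\{0,10\alpha e_1\}$. The two values of $R(e_1)$ differ by more than $2\alpha$, while the two samples are within total variation distance $5\alpha\sqrt n$. Hence $n^*\gtrsim\alpha^{-2}$.

Let $N$ be the minimum in the theorem, and let $n=\lfloor cN\rfloor$ for a small constant $c$. If $n<C_0/\alpha^2$, the preceding bound is enough. Otherwise let $T$ be as in Theorem 3. For small $c$, we have $r+1\le d/2$ and

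$$r\le T\le c'\min\{k,\ \kappa/\alpha^2,\ d(1+\log_d\kappa)\},\qquad c'=2C_0c^2 .$$

Take $p=\min\{T,\lfloor d/2\rfloor\}$ and $J=\lceil T/p\rceil$. Then $r\le p$ and $1+r+p\le d$. Fill any remaining coordinates with independent $N(0,1)$ variables.

We check that $\kappa_0\le\kappa$. If $J=1$, then $\kappa_0\lesssim\alpha^2T\le c'\kappa$, which suffices for small $c$. If $J\ge2$, then $p\ge d/3$, so $J\le2T/p\le6c'(1+\log_d\kappa)$. For $6c'\le1/4$, this gives $\kappa\ge d^{2J}$. Since $s\le1$ and $d\ge n\ge256$, we have $\kappa_0\le256\,d^{2J-1}\le\kappa$.

By Theorem 3 and averaging over $\Theta$, every mechanism with $n$ examples fails with probability at least $0.9$ on some fixed model in $\mathcal G(\kappa)$, within $T\le k$ rounds. The same holds for fewer examples, since a mechanism may ignore data. Thus $n^*>n$. ∎

### B.2 Proof of Corollary 1

For the first claim, combine Theorem 4 with Theorem 1(a) and (b). Part (b) is needed only when $d\le\sqrt k/\alpha$, so all its logarithms are $O(\log(k/\alpha))$.

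For the second claim, $\kappa\ge d$ implies $\kappa\gtrsim d\log_d\kappa$. The term $\sqrt\kappa$ in Theorem 4 is then redundant at fixed $\alpha$. The remaining terms match the three parts of Theorem 1. Part (c) is needed only when $\log\kappa\le d$, so all its logarithms are $O(\log(kd))$. ∎
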